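\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{hyp}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\A}{\mathbb A}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathbb G}
\newcommand{\N}{\mathbb N}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\Pp}{\mathcal P}
\newcommand{\Qq}{\mathcal Q}
\newcommand{\Ee}{\mathcal E}
\newcommand{\Ff}{\mathcal F}
\newcommand{\Gg}{\mathcal G}
\newcommand{\Hh}{\mathcal H}
\newcommand{\Oo}{\mathcal O}
\newcommand{\Nn}{\mathcal N}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\ind}{\mathbf 1}
\newcommand{\vt}{\vartriangle}
\newcommand{\ep}{\varepsilon}
\newcommand{\hP}{\widehat{\Pp}_{n}}

\begin{document}

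\title[Transition density estimation without ergodicity]{Normal approximation
for kernel estimators of the transition density in bifurcating Markov chains
without ergodicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove a Berry--Esseen bound for studentized kernel estimators of the
transition density of a bifurcating Markov chain. The density has to be regular
and positive near the point of estimation, but the chain need not be ergodic,
recurrent or irreducible. The order of the bound is attained for independent
observations. We deduce a necessary and sufficient condition for asymptotic
normality. For ergodic chains, we also obtain a central limit theorem with
deterministic normalization which requires no rate of ergodicity.
\end{abstract}

\maketitle

\section{Introduction}

The kernel estimator of the transition density of a bifurcating Markov chain is
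known to be asymptotically normal when the chain is geometrically ergodic, at a
rate which is fast enough compared with the bandwidth (Bitseki Penda
\cite[Theorem 4.2]{BP}). We show that, once the estimator is studentized, no
ergodicity is needed. Our main result, Theorem \ref{thm:main}, is a
Berry--Esseen bound which holds uniformly over all chains whose transition
density is regular and positive near the point of estimation. We begin by fixing
the setting.

\subsection{Bifurcating Markov chains}

Let $S=\R^d$. We write $|\cdot|$ for the Euclidean norm of a vector or of a
matrix, and for the cardinality of a set. The integral of $f$ against a measure
$\nu$ is $\langle\nu,f\rangle$, and $\Phi$ is the standard normal distribution
function.

Let $\G_n=\{0,1\}^n$, $\T_n=\bigcup_{i\le n}\G_i$ and $\T=\bigcup_n\G_n$, with
root $\emptyset$. We write $u\prec v$ when $u$ is a strict ancestor of $v$, and
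$\le$ for the lexicographic order. In this order, each vertex is immediately
followed by the set of its strict descendants. The following notion is due to
Guyon \cite{Guyon}.

\begin{defi}
Let $\nu$ be a probability on $S$ and $\Pp$ a probability kernel from $S$ to
$S^2$. A process $X=(X_u,u\in\T)$ is a bifurcating Markov chain (BMC) with
initial law $\nu$ and kernel $\Pp$ if $X_\emptyset$ has law $\nu$ and if, for
each $n$, given $\Hh_n=\sigma(X_v,v\in\T_n)$, the pairs $(X_{u0},X_{u1})$,
$u\in\G_n$, are independent with laws $\Pp(X_u,\cdot)$.
\end{defi}

Put $X_u^\vt=(X_u,X_{u0},X_{u1})$. For $g$ defined on $S^3$, put
$\Pp g(y)=\int g(y,y_0,y_1)\Pp(y,dy_0,dy_1)$. The kernel along a uniformly chosen
lineage is $\Qq(y,D)=\frac12(\Pp(y,D\times S)+\Pp(y,S\times D))$. For $f$ defined
on $S$ and a finite $A\subset\T$, put $M_A(f)=\sum_{u\in A}f(X_u)$. Then
$\E[M_{\G_n}(f)]=2^n\langle\nu,\Qq^nf\rangle$. We also use the $\sigma$-fields
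\[
\Ff_u=\sigma(X_\emptyset,\ X_v^\vt \text{ for } v<u)\quad\subset\quad
\Oo_u=\sigma(X_v \text{ for } v\not\succ u).
\]
The variable $X_u$ is $\Ff_u$-measurable. Given $\Oo_u$, the subtree rooted at
$u$ is a BMC started from $X_u$. Given $\Oo_u$ and $X_u^\vt$, the subtrees rooted
at $u0$ and $u1$ are independent BMCs.

\subsection{Assumptions on the transition kernel}

We fix a point $\bx=(x,x_0,x_1)\in S^3$ and write $I_h(y)=y+[-h,h]^d$.

\begin{defi}
Let $s>0$. A function $f$ is $s$-regular at $z\in\R^q$, with constants
$(r,\Lambda)$, if there is a polynomial $\Pi$ of degree $<s$ such that
$|f(y)-\Pi(y)|\le\Lambda|y-z|^s$ for all $y\in z+[-r,r]^q$.
\end{defi}

H\"older functions of order $s$ are $s$-regular. The coefficients of $\Pi$,
expanded at $z$, are bounded in terms of $q,s,r,\Lambda$ and of the supremum of
$|f|$ on the cube. In particular $f$ is also $s'$-regular for $0<s'<s$, with
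constants controlled by the same quantities.

\begin{hyp}\label{hyp:P}
There exist $s>0$, $r\in(0,1]$ and $\Lambda\ge1$ such that:
\begin{itemize}
\item[(i)] for $y\in I_r(x)$, the restriction of $\Pp(y,\cdot)$ to
$I_r(x_0)\times I_r(x_1)$ has a density $\Pp(y,y_0,y_1)$ with values in
$[\Lambda^{-1},\Lambda]$;
\item[(ii)] this function of $(y,y_0,y_1)$ is $s$-regular at $\bx$ with constants
$(r,\Lambda)$.
\end{itemize}
\end{hyp}

This says nothing about $\nu$, or about $\Pp$ away from $\bx$. The quantity to be
estimated is $p=\Pp(\bx)$.

\begin{rem}
To our knowledge, the existing results on density estimation for BMCs all use the
geometric convergence of $\Qq^n$ to an invariant law $\mu$, at some rate
$\alpha$. Adaptive estimators of $\mu$, $\Qq$ and $\Pp$ are built in \cite{BHO}
for $\alpha<1/2$. Additive functionals have three regimes of fluctuations,
according to the sign of $2\alpha^2-1$ \cite{BD1}. This leads to conditions
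linking $\alpha$ and the bandwidth in the central limit theorems for estimators
of $\mu$ \cite{BD3} and of $\Pp$ \cite{BP}. In \cite{BP}, which is the closest
work, the bandwidth is $2^{-n\gamma}$ with $2\alpha^2<2^{3d\gamma}$, the density
of $\mu$ is as smooth as $\Pp$, and no error bound is given for the normal
approximation.
\end{rem}

\begin{rem}
For time series, Delattre and Ga\"{\i}ffas \cite{DG} bound the error of a kernel
estimator by a random rate, without ergodicity. They do not obtain a limit law,
and they point out that a general martingale divided by the square root of its
bracket can be arbitrarily large \cite[Remark 8]{DG}. Gaussian limits with random
normalization usually rest on more structure, such as the regeneration of a
recurrent chain \cite{KT} or the stabilization of the bracket \cite{HH,FS}. We
use the geometry of the tree instead; see Remark \ref{rem:idea}.
\end{rem}

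The estimators are defined in Section \ref{sec:est}. Section \ref{sec:sums}
states a normal approximation for randomly normalized sums over a tree, and
Section \ref{sec:res} contains the results on the estimators. Two examples are
treated in Section \ref{sec:ex}. The theorems are proved in Sections
\ref{sec:p1}--\ref{sec:p4}, and auxiliary facts are gathered in Section
\ref{sec:app}.

\section{Kernel estimators of $\Pp$ and their studentization}\label{sec:est}

We observe $(X_u^\vt,u\in\A_n)$, where either $\A_n=\G_n$ for all $n$, or
$\A_n=\T_n$ for all $n$. We set $\ell_n=0$ in the first case and $\ell_n=n$ in
the second. Let $h>0$ be a bandwidth, $K_0$ and $J$ two functions on $S$, and
$k\in\N$. Let $\psi(t)$ be the column vector of the monomials in $t\in S$ of
degree at most $k$, starting with $1$, and let $e=(1,0,\dots,0)^t$. Put
\[
t_u=\frac{x-X_u}{h},\qquad
Y_u=\frac1{h^{2d}}K_0\Big(\frac{x_0-X_{u0}}h\Big)K_0\Big(\frac{x_1-X_{u1}}h\Big),
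\qquad B_n=\sum_{u\in\A_n}(J\psi\psi^t)(t_u).
\]
If $B_n$ is invertible, we define
\begin{equation}\label{eq:est}
\hP=\sum_{u\in\A_n}\omega_uY_u,\qquad\text{where}\quad
\omega_u=J(t_u)\,\psi(t_u)\cdot B_n^{-1}e .
\end{equation}
Otherwise we set $\hP=0$. For $k=0$ and $J=K_0$, this is the \emph{quotient
estimator} of \cite{BP}. For general $k$, it is the local polynomial estimator of
a conditional density of Fan, Yao and Tong \cite{FYT}. Since
$\sum_u\omega_u\psi(t_u)=e$, we have
\begin{equation}\label{eq:repro}
\sum_{u\in\A_n}\omega_uR(X_u)=R(x)\quad\text{for every polynomial $R$ of degree
at most $k$.}
\end{equation}

\begin{hyp}\label{hyp:K}
\hfill
\begin{itemize}
\item[(i)] $K_0$ is bounded, $\int(1+|t|^s)|K_0(t)|dt<\infty$, and
$\int RK_0=R(0)$ for every polynomial $R$ of degree $<s$.
\item[(ii)] $J$ is bounded and measurable, $K_0$ and $J$ vanish outside
$[-1,1]^d$, and $k\ge s-1$.
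\end{itemize}
\end{hyp}

To use (ii) with $k=0$, one replaces $s$ by $s\wedge1$. The studentized error is
\[
T_n=\frac{h^d\,(\hP-p)}{\|K_0\|_2^2\,\big(\hP\sum_{u\in\A_n}\omega_u^2\big)^{1/2}}
\quad\text{if }\hP>0,\qquad T_n=0\quad\text{otherwise.}
\]
Our results involve the observable quantities
\[
N_n=\sum_{u\in\A_n}\ind_{I_h(x)}(X_u),\qquad L_n=h^{2d}N_n,\qquad
\lambda_n=N_n|B_n^{-1}|.
\]
We set $\lambda_n=0$ if $N_n=0$, and $\lambda_n=\infty$ if $N_n\geq1$ and $B_n$ is
singular. The variable $L_n$ is the effective sample size, and $\lambda_n$
measures the conditioning of the local fit. If $k=0$ and $J\ge c>0$ on
$[-1,1]^d$, then $\lambda_n\le1/c$ for every sample.

\section{Normal approximation for randomly normalized sums}\label{sec:sums}

In this section $X$ is an arbitrary BMC. Let $A\subset\T$ be a finite set, each
element of which has at most $\ell$ strict ancestors in $A$. Let
$g:S^3\to\R^q$, $w:S\to\R_+$ and $z:S\to\R^{q'}$ be bounded and measurable, and
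set $\xi_u=g(X_u^\vt)$.

\begin{hyp}\label{hyp:g}
We have $|g|\le1$, $\Pp g=0$, $\Pp(|g|^2)\le w$ and $|z|\le w$. The number
$\beta$ satisfies $\E[\,|\xi_u|\mid X_u,X_{ui}]\le\beta$ a.s., for all $u\in A$
and $i\in\{0,1\}$.
\end{hyp}

One can always take $\beta=1$. For $m\ge1$ and $\theta:\R^{q'}\to\R^q$, we define
\begin{gather*}
M=\sum_{u\in A}\xi_u,\qquad \Sigma=M_A(\Pp(gg^t)),\qquad U=m+M_A(w),\qquad
\Xi=M_A(z),\\
\Theta=U^{-1/2}\,\theta(\Xi/U),\qquad W=\Theta\cdot M .
\end{gather*}

\begin{thm}\label{thm:sums}
There is an absolute constant $C$ with the following property. Let Assumption
\ref{hyp:g} hold, and let $\kappa\ge1$ bound both $|\theta|$ and the Lipschitz
constant of $\theta$. Then, for all $m\ge1$, $j\in\N$ and $E\in\Hh_j$,
\[
\sup_{t\in\R}\big|\P(W\le t,\,E)-\Phi(t)\P(E)\big|\le
\E\big[\ind_E\,|1-\Theta^t\Sigma\Theta|\big]+C\kappa^2\,\frac{2^j+\beta\ell}{\sqrt m}.
\]
\end{thm}

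\begin{proof}
See Section \ref{sec:p1}.
\end{proof}

\begin{rem}\label{rem:idea}
The normalization $\Theta$ depends on the whole sample, and $\Sigma$ need not
concentrate, or even have a deterministic order of magnitude. Two facts replace
concentration. First, a vertex lies below at most $\ell$ others, so the shares of
$U$ carried by all the subtrees add up to at most $\ell$. Second, each descendant
of $u$ descends from only one of the two daughters of $u$, which gains the factor
$\beta$. We exploit these facts by Stein's method, resampling one subtree at a
time. The monotonicity argument which handles the remainder in the Kolmogorov
distance is due to Shao and Zhang \cite{SZ}. We follow its version for
antisymmetric functions of an exchangeable pair, given by Zhang
\cite[Section 4]{Zhang}.
\end{rem}

\section{Berry--Esseen bound and asymptotic normality for $\hP$}\label{sec:res}

\subsection{Arbitrary chains}

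For $m\ge1$, $\ep>0$ and $\lambda\ge1$, consider the event
\[
\Omega_n=\{m\le L_n\le\ep^2h^{-2s},\ \lambda_n\le\lambda\}.
\]
The upper bound on $L_n$ is the usual undersmoothing condition. Here is our main
result.

\begin{thm}\label{thm:main}
Let Assumptions \ref{hyp:P} and \ref{hyp:K} hold and let $\lambda\ge1$. There is
a constant $C$, depending only on $d,s,r,\Lambda,k,K_0,J$ and $\lambda$, such
that for all $n\in\N$, $h\in(0,r]$, $m\ge1$ and $\ep>0$,
\begin{equation}\label{eq:main}
\sup_{t\in\R}|\P(T_n\le t)-\Phi(t)|\le
C\Big(\frac{1+\ell_nh^d}{\sqrt m}+\ep+h^{s\wedge1}\Big)+6\,\P(\Omega_n^c).
\end{equation}
More generally, for all $j\in\N$ and $E\in\Hh_j$,
\begin{equation}\label{eq:mainE}
\sup_{t\in\R}|\P(T_n\le t,\,E)-\Phi(t)\P(E)|\le
C\Big(\frac{2^j+\ell_nh^d}{\sqrt m}+\ep+h^{s\wedge1}\Big)+6\,\P(E\setminus\Omega_n).
\end{equation}
\end{thm}

\begin{proof}
See Section \ref{sec:p2}.
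\end{proof}

For $h=2^{-n\gamma}$ we have $\ell_nh^d\to0$, so the first term in
\eqref{eq:main} is of order $m^{-1/2}$. This order cannot be improved even for
independent observations (Section \ref{sec:iid}).

A general BMC may leave the neighbourhood of $x$ forever with positive
probability. We therefore state the limit theorem conditionally on an event.

\begin{thm}\label{thm:iff}
Let Assumptions \ref{hyp:P} and \ref{hyp:K} hold. Let $h=h_n\to0$ with
$\sup_n\ell_nh_n^d<\infty$. Let $E\in\sigma(X)$ with $\P(E)>0$, and put
$\P_E=\P(\cdot\mid E)$.
\begin{itemize}
\item[(i)] Suppose that $L_n\to\infty$ and $L_nh_n^{2s}\to0$ in
$\P_E$-probability, and that
$\lim_{\lambda\to\infty}\limsup_n\P_E(\lambda_n>\lambda)=0$. Then, under $\P_E$,
$\hP\to p$ in probability and $T_n\to\Nn(0,1)$ in distribution.
\item[(ii)] If $L_n$ does not tend to infinity in $\P_E$-probability, then
$\limsup_n\P_E(\hP=0)>0$, so both conclusions of (i) fail.
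\end{itemize}
\end{thm}

\begin{proof}
See Section \ref{sec:p3}.
\end{proof}

\begin{rem}
Consider the quotient estimator with the rectangular kernel, for which $\lambda_n$
is bounded. Take $s\le1$ and a bandwidth as above with $L_nh_n^{2s}\to0$ in
probability. Then, for every BMC satisfying Assumption \ref{hyp:P}, the
consistency of $\hP$, the convergence of $T_n$ to $\Nn(0,1)$ and the divergence
of $L_n$ in probability are equivalent.
\end{rem}

\subsection{Ergodic chains}

For ergodic chains the normalization can be taken deterministic. As in \cite{BP},
we now allow $p=0$ and kernels $K_0$ with unbounded support.

\begin{hyp}\label{hyp:erg}
\hfill
\begin{itemize}
\item[(i)] $\Pp$ and $\Qq$ have bounded densities, and that of $\Pp$ is
$s$-regular at $\bx$.
\item[(ii)] There is a probability $\mu$ such that $\Qq^n(y,\cdot)\to\mu$ in
total variation for every $y$. It has a bounded density, which is continuous and
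positive at $x$.
\item[(iii)] $2^nh_n^{3d}\to\infty$ and $2^nh_n^{3d+2s}\to0$.
\end{itemize}
\end{hyp}

\begin{thm}\label{thm:erg}
Let Assumptions \ref{hyp:K}(i) and \ref{hyp:erg} hold.

\emph{(1)} Let $k\ge s-1$, and let $J\ge0$ be bounded and supported in
$[-1,1]^d$, with $\int J>0$. Put $J^*=J\,\psi\cdot(\int J\psi\psi^t)^{-1}e$. Then
\begin{equation}\label{eq:clt}
\sqrt{|\A_n|h_n^{3d}}\;(\hP-p)\xrightarrow[n\to\infty]{\rm(d)}
\Nn\Big(0,\ \|J^*\|_2^2\,\|K_0\|_2^4\,\frac{p}{\mu(x)}\Big).
\end{equation}

\emph{(2)} The quotient estimator satisfies \eqref{eq:clt} with $J^*=K_0$ in each
of the following cases:
\begin{itemize}
\item[(a)] $s\le1$;
\item[(b)] $s>1$, and the densities $\Qq(y,\cdot)$, $y\in S$, are $(s-1)$-regular
at $x$ with common constants;
\item[(c)] $s>1$, $\mu$ is $(s-1)$-regular at $x$, and there are
$\alpha\in(0,1)$ and a function $V$ with
$\sup_i\langle\nu,\Qq^i(V^2)\rangle<\infty$ such that
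$|\Qq^if-\langle\mu,f\rangle|\le\alpha^i\|f\|_\infty V$ for all $i$ and all
bounded $f$, and $h_n^{3d+2}\sum_{i\le n}(2\alpha^2)^i\to0$.
\end{itemize}
\end{thm}

\begin{proof}
See Section \ref{sec:p4}.
\end{proof}

\begin{rem}
Part (2) contains \cite[Theorem 4.2]{BP}, with $K_0$ bounded as in the proofs
given there. Indeed, the ergodic assumptions of \cite{BP} give the convergence in
total variation and a function $V$ as in (c). The condition $\gamma>1/(2s+3d)$ of
\cite{BP} is preserved when $s$ is slightly decreased to a non-integer value, and
for bounded functions the coordinatewise H\"older condition used there then
implies the joint one \cite[Section 2.5.13]{Triebel}.

In case (c), the condition $2\alpha^2<2^{3d\gamma}$ is relaxed to
$2\alpha^2<2^{(3d+2)\gamma}$. In part (1) and in cases (a) and (b), no rate of
ergodicity is needed. Condition (b) holds for all the Gaussian autoregressive
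models of \cite[Section 5]{BP}. The gain comes from treating numerator and
denominator together, so that the leading term is a martingale, as is classical
for regression estimators; see \cite{Guyon,BO} for this approach on trees.
\end{rem}

\section{Examples}\label{sec:ex}

\subsection{Independent variables and sharpness of the bound}\label{sec:iid}

Let the $X_u$ be independent and uniform on $[-1,1]$. Take $\bx=0$, $s=1$, $k=0$,
$J=K_0=\frac12\ind_{[-1,1]}$, and $h=2^{-n\gamma}$ with $1/4\le\gamma<1/3$. Then
$\bar m=\E[L_n]=|\A_n|h^3$ tends to infinity, $\bar mh\le2$, and
$\operatorname{Var}(L_n)\le\bar mh^2\le2h$. With $m=\bar m/2$,
$\ep=h\sqrt{2\bar m}$ and $\lambda=2$, the right-hand side of \eqref{eq:main} is
$O(\bar m^{-1/2})$.

Let $N^\vt$ be the number of $u\in\A_n$ with $X_u^\vt\in[-h,h]^3$. Then
$T_n=(N^\vt-L_n)/\sqrt{N^\vt}$ when $N^\vt\geq1$. We have $\E[N^\vt]=\bar m$, and
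$\operatorname{Var}(N^\vt)\le4\bar m$ because a triangle meets at most three
others. By Chebyshev's inequality, with probability at least $1/2$ we have both
$|N^\vt-\bar m|\le4\sqrt{\bar m}$ and $|L_n-\bar m|\le\sqrt{8h}$. Split this event
according to the value of $N^\vt$. For large $n$ there are at most
$9\sqrt{\bar m}$ values, so some interval of length $o(\bar m^{-1/2})$ contains
$T_n$ with probability at least $1/(18\sqrt{\bar m})$. Hence both sides of
\eqref{eq:main} are of exact order $\bar m^{-1/2}$.

\subsection{An explosive bifurcating autoregressive process}

Let $d=1$ and $X_{ui}=aX_u+\ep_{ui}$ for $i\in\{0,1\}$, where $1<a<2$ and the
$\ep_v$ are independent $\Nn(0,1)$ variables, independent of $X_\emptyset$.
Assumption \ref{hyp:P} holds for all $\bx$ and $s$. The kernel $\Qq$ is transient
and has no invariant probability.

\begin{prop}
Let Assumption \ref{hyp:K} hold with $J\ge0$ and $\int J>0$. Suppose that
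$(2/a)^nh_n^3\to\infty$ and $(2/a)^nh_n^{3+2s}\to0$. Then $(a/2)^nh_n^{-3}L_n$
converges in probability to $2Z$, where $Z\ge0$ is not a.s.\ constant, and
$T_n\to\Nn(0,1)$ in distribution under $\P(\cdot\mid Z>0)$.
\end{prop}

\begin{proof}
The law $\Qq^i(y,\cdot)$ is Gaussian with mean $a^iy$ and variance
$(a^{2i}-1)/(a^2-1)$. So $a^i\Qq^i(y,y')\le a$ for $i\ge1$, and
$a^i\Qq^i(y,y')\to\chi(y)$ locally uniformly in $y'$, where $\chi$ is the density
of $\Nn(0,(a^2-1)^{-1})$. Dominated convergence gives $a\Qq\chi=\chi$, so
$Z_j=(a/2)^jM_{\G_j}(\chi)$ is a positive martingale. It is bounded in $L^2$, by
\eqref{eq:var} with $f=a^n\chi$ and the bound $\Qq^i(\chi^2)\le Ca^{-i}$. Its
limit $Z_\infty$ is not constant, since $\E[Z_\infty\mid\Hh_1]=Z_1$.

Let $\varphi$ be bounded and integrable. Put
$\varphi_h=h^{-1}\varphi((x-\cdot)/h)$ and $f=a^n\varphi_h$. We have
$\Qq^n|f|\le C$, $\|f\|_\infty\le Ca^n/h$, and $\|\Qq^{n-i}f\|_\infty\le Ca^i$
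for $i<n$. Thus \eqref{eq:var} gives
\[
\E\Big[\big((a/2)^nM_{\G_n}(\varphi_h)-2^{-j}M_{\G_j}(\Qq^{n-j}f)\big)^2\Big]
\le C(a/2)^j+C(a/2)^n/h .
\]
For fixed $j$, $2^{-j}M_{\G_j}(\Qq^{n-j}f)\to Z_j\int\varphi$. Hence
$(a/2)^nM_{\G_n}(\varphi_h)\to Z_\infty\int\varphi$ in probability. The same
argument applies to generation $n-i$ for fixed $i$, still with $h=h_n$. Moreover
$\E[M_{\G_i}(|\varphi_h|)]\le C(2/a)^i$ for $i\ge1$, and
$(a/2)^n\|\varphi_h\|_\infty\to0$. We may therefore sum over generations, and get
\[
(a/2)^nM_{\A_n}(\varphi_h)\to Z\int\varphi\quad\text{in probability},
\]
with $Z=Z_\infty$ for $\A_n=\G_n$ and $Z=2Z_\infty/(2-a)$ for $\A_n=\T_n$. Apply
this to $\ind_{[-1,1]}$ and to the entries of $J\psi\psi^t$, whose integral is
positive definite. We obtain the limit of $L_n$, and a finite limit for
$\lambda_n$ on $\{Z>0\}$. Since $nh_n\to0$, Theorem \ref{thm:iff}(i) applies.
\end{proof}

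\section{Proof of Theorem \ref{thm:sums}}\label{sec:p1}

In this section, vertices in sums range over $A$, and $C$ and the constants in
$O(\cdot)$ are absolute. All the variables below are bounded. We set
$\rho=1+8\beta\ell$, $w_v=w(X_v)$ and
\[
V_u=\sum_{v\succ u}w_v,\qquad M_u=\sum_{v\succ u}\xi_v,\qquad
U_u=m+\sum_{v\le u}w_v .
\]

For $u\in A$, let $X^{(u)}$ be obtained from $X$ by replacing the subtree rooted
at $u$ with a new BMC started from $X_u$, independent of $X$ given $X_u$. Given
$\Oo_u$, the processes $X$ and $X^{(u)}$ are independent and have the same law.
So they form an exchangeable pair. In a term indexed by $u$, a prime means that
the quantity is computed from $X^{(u)}$. We define
\[
D_u=\xi_u-\xi_u',\qquad c_u=\E[\,|D_u|\mid X],\qquad \tau_v=\sum_{u\prec v}c_u,
\qquad \delta_u=\frac{V_u+V_u'}{U\vee U'},
\]
and $\Ee_u=\{\delta_u\le1/2\}$. Exchanging $X$ and $X^{(u)}$ changes the sign of
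$D_u$ and preserves $\delta_u$. We have $\E[D_u\mid X]=\xi_u$ and
$M-M'=D_u+M_u-M_u'$. The variable $c_u$ is a function of $X_u^\vt$, so $\tau_u$
is $\Ff_u$-measurable. Since $c_u\le|\xi_u|+\E[|\xi_u|\mid X_u]$, we have
\begin{equation}\label{eq:c}
|\xi_u|\le c_u\le2\qquad\text{and}\qquad\E[c_u\mid X_u,X_{ui}]\le2\beta .
\end{equation}
Next, $\delta_u\le2$, and both $|U-U'|$ and $|\Xi-\Xi'|$ are at most
$\delta_u(U\vee U')$. As $|\Xi|\le U$ and $|\Xi'|\le U'$, this gives
$|\Xi/U-\Xi'/U'|\le2\delta_u$, and
\begin{equation}\label{eq:lip}
\Big|\frac1{\sqrt U}-\frac1{\sqrt{U'}}\Big|\le\frac{\delta_u}{\sqrt{U\wedge U'}},
\qquad |\Theta-\Theta'|\le\frac{3\kappa\,\delta_u}{\sqrt{U\wedge U'}},\qquad
|\Theta|\le\frac\kappa{\sqrt U}.
\end{equation}
Finally,
\begin{equation}\label{eq:Eu}
\ind_{\Ee_u^c}\le2\delta_u,\qquad\text{and on $\Ee_u$:}\quad
V_u'\le\tfrac12(U\vee U')\le U\wedge U' .
\end{equation}

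The first lemma is where the geometry of the tree enters. Put
\[
\bar\tau=\sum_u\frac{c_uV_u}U=\sum_v\frac{w_v\tau_v}U .
\]

\begin{lem}\label{lem:tree}
We have
\[
\E[\bar\tau^2]\le\rho^2,\qquad \sum_u\E[|D_u|\delta_u]\le2\rho,\qquad
\E\Big[\sum_v\frac{w_v(1+\tau_v)^2}{U_v^2}\Big]\le\frac{\rho^2}m .
\]
\end{lem}

\begin{proof}
Consider either of the two families of weights
\[
\pi_v=\frac{w_v}U\qquad\text{or}\qquad \pi_v=\frac m{U_v-w_v}-\frac m{U_v}.
\]
In both cases $\pi_v\geq0$ and $\sum_v\pi_v\le1$. The sum
$\bar\pi_u=\sum_{v\succ u}\pi_v$ equals, respectively,
\[
\frac{V_u}{(U-V_u)+V_u}\qquad\text{or}\qquad\frac m{U_u}\,\frac{V_u}{U_u+V_u}.
\]
The variables $U-V_u$ and $U_u$ are $\Oo_u$-measurable. Hence
$\bar\pi_u=\chi_u(V_u)$, where $\chi_u$ is an $\Oo_u$-measurable, nondecreasing
and subadditive function on $\R_+$. Write $V_u=V_{u,0}+V_{u,1}$, where $V_{u,i}$
is the contribution of the subtree rooted at $ui$. Given $\Oo_u$ and this
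subtree, the expectation of $c_u$ is $\E[c_u\mid X_u,X_{ui}]$. So \eqref{eq:c}
yields
\begin{equation}\label{eq:key}
\E[c_u\bar\pi_u\mid\Oo_u]\le\sum_{i=0}^1\E[c_u\chi_u(V_{u,i})\mid\Oo_u]
\le2\beta\sum_{i=0}^1\E[\chi_u(V_{u,i})\mid\Oo_u]\le4\beta\,\E[\bar\pi_u\mid\Oo_u].
\end{equation}
Since $\sum_u\bar\pi_u\le\ell$, we get
$\E[\sum_v\pi_v\tau_v]=\sum_u\E[c_u\bar\pi_u]\le4\beta\ell$. Next,
\[
\tau_v^2=\sum_{u\prec v}c_u(c_u+2\tau_u)\le2\sum_{u\prec v}c_u(1+\tau_u).
\]
Using \eqref{eq:key} again, and $\tau_u\le\tau_v$ for $u\prec v$, we obtain
\[
\E\Big[\sum_v\pi_v\tau_v^2\Big]\le8\beta\sum_u\E[(1+\tau_u)\bar\pi_u]
\le8\beta\ell\,\E\Big[\sum_v\pi_v(1+\tau_v)\Big]\le8\beta\ell(1+4\beta\ell).
\]
Therefore $\E[\sum_v\pi_v(1+\tau_v)^2]\le\rho^2$.

With the first family of weights, the Cauchy--Schwarz inequality gives
$\E[\bar\tau^2]\le\rho^2$. By exchangeability,
\[
\sum_u\E[|D_u|\delta_u]=2\sum_u\E\Big[\frac{|D_u|V_u}{U\vee U'}\Big]
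\le2\,\E[\bar\tau]\le2\rho.
\]
The last claim follows from the second family, for which $\pi_v\ge mw_v/U_v^2$.
\end{proof}

\begin{lem}\label{lem:mart}
We have $\E[|M|^2/U^2]\le1/m$. Moreover, let $\zeta_v$, $v\in A$, be random
vectors or matrices, measurable with respect to $\Ff_v\vee\sigma(X_v^\vt)$, such
that $\E[\zeta_v\mid\Ff_v]=0$ and $\E[|\zeta_v|^2\mid\Ff_v]\le w_v(1+\tau_v)^2$.
Then $\E[\,|\sum_v\zeta_v|/U]\le\rho/\sqrt m$.
\end{lem}

\begin{proof}
Apply Lemma \ref{lem:A1} in the lexicographic order, with the $\Ff_v$-measurable
weights $U_v^2$. For the first claim, use
$\sum_vw_v/U_v^2\le\int_m^\infty y^{-2}dy$. For the second, use Lemma
\ref{lem:tree} and the Cauchy--Schwarz inequality.
\end{proof}

The new subtree may carry much more mass than the whole original tree. For this
reason we stop $M_u'$, and set
\[
\widetilde M_u=\sum_{v\succ u}\xi_v'\;
\ind\Big\{\sum_{v_1\succ u,\ v_1\le v}w'_{v_1}\le U\Big\},\qquad
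\Gg_u=\sigma(X,X_{u0}',X_{u1}').
\]
Given $\Gg_u$, this is a sum of martingale differences in the lexicographic
order, since the indicators are predictable. Also $U\vee U'\le U+V_u'$, so
$\delta_u\ge V_u'/(U+V_u')\ge(V_u'\wedge U)/(2U)$. Hence
\begin{equation}\label{eq:stop}
\E[\widetilde M_u\mid\Gg_u]=0,\qquad
\E[|\widetilde M_u|^2\mid\Gg_u]\le\E[V_u'\wedge U\mid\Gg_u]
\le2U\,\E[\delta_u\mid\Gg_u].
\end{equation}
By \eqref{eq:Eu}, $\widetilde M_u=M_u'$ on $\Ee_u$. Our error terms will be
controlled by
\[
R_u=\ind_{\Ee_u}|D_u|\,\delta_u\,\frac{|M|+|M'|}{U\vee U'}\qquad\text{and}\qquad
\widetilde R_u=|D_u|\,\delta_u\,\frac{2+|M_u|+|\widetilde M_u|}U .
\]

\begin{lem}\label{lem:rem}
We have $\sum_u\E[R_u+\widetilde R_u]\le C\rho/\sqrt m$.
\end{lem}

\begin{proof}
Condition on $\Oo_u$ and $X_u^\vt$, and apply Lemma \ref{lem:A1} to $M_u$, with
the weights $(U-V_u+\sum_{v_1\succ u,\,v_1\le v}w_{v_1})^{3/2}$. Since
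\[
\int_{U-V_u}^Uy^{-3/2}dy=\frac{2\,(1-\sqrt{1-V_u/U})}{\sqrt{U-V_u}}
\le\frac2{\sqrt m}\,\frac{V_u}U,
\]
and since $c_u$ is a function of $X_u^\vt$, we obtain
\[
\sum_u\E\Big[\frac{|D_u|\,|M_u|^2}{U^{3/2}}\Big]
=\sum_u\E\Big[\frac{c_u|M_u|^2}{U^{3/2}}\Big]
\le\frac{2\,\E[\bar\tau]}{\sqrt m}\le\frac{2\rho}{\sqrt m}.
\]
As $D_u$ is $\Gg_u$-measurable, \eqref{eq:stop} and Lemma \ref{lem:tree} give
$\sum_u\E[|D_u||\widetilde M_u|^2U^{-3/2}]\le4\rho/\sqrt m$. From
$2\delta_uy/U\le\delta_u^2U^{-1/2}+y^2U^{-3/2}$, $\delta_u\le2$ and $U\ge m\ge1$,
we get
\[
\widetilde R_u\le\frac{4|D_u|\delta_u}{\sqrt m}
+|D_u|\,\frac{|M_u|^2+|\widetilde M_u|^2}{2U^{3/2}}.
\]
This proves the bound for $\widetilde R_u$.

On $\Ee_u$ we have $|M'|\le|M|+2+|M_u|+|\widetilde M_u|$. So, by exchangeability,
\[
\E[R_u]=2\,\E\Big[\ind_{\Ee_u}|D_u|\,V_u\,\frac{|M|+|M'|}{(U\vee U')^2}\Big]
\le4\,\E\Big[\frac{c_uV_u}U\,\frac{|M|}U\Big]+2\,\E[\widetilde R_u].
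\]
The first terms add up to $4\E[\bar\tau|M|/U]$. This is at most $4\rho/\sqrt m$,
by Lemmas \ref{lem:tree} and \ref{lem:mart}.
\end{proof}

We can now linearize $W-W'$.

\begin{lem}\label{lem:lin}
Let $b_u$ be real and $\Gg_u$-measurable, with $|b_u|\le|D_u|/\sqrt U$. Then
\[
\sum_u\E[\ind_{\Ee_u}b_u(W-W')]=\sum_u\E[b_u\,\Theta\cdot(D_u+M_u)]
+O\Big(\frac{\kappa\rho}{\sqrt m}\Big).
\]
\end{lem}

\begin{proof}
On $\Ee_u$ we have
$W-W'=\Theta\cdot(D_u+M_u-\widetilde M_u)+(\Theta-\Theta')\cdot M'$. By
\eqref{eq:lip} and \eqref{eq:Eu},
\[
\big|\ind_{\Ee_u}b_u(W-W')-b_u\,\Theta\cdot(D_u+M_u-\widetilde M_u)\big|
\le6\kappa R_u+2\kappa\widetilde R_u .
\]
Moreover $\E[b_u\Theta\cdot\widetilde M_u]=0$ by \eqref{eq:stop}. Lemma
\ref{lem:rem} concludes.
\end{proof}

We turn to Stein's equation. Fix $t\in\R$ and let $f$ and $\dot f$ be as in Lemma
\ref{lem:stein}, so that
\begin{equation}\label{eq:stein}
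\P(W\le t,\,E)-\Phi(t)\P(E)=\E[\ind_E\dot f(W)]-\E[\ind_EWf(W)].
\end{equation}
The function $G(y)=yf(y)+\ind_{\{y>t\}}$ is nondecreasing, $|G|\le2$, and
$|\dot f(y_1)-\dot f(y_2)|\le|G(y_1)-G(y_2)|$. Consequently
\begin{equation}\label{eq:taylor}
|f(W)-f(W')-\dot f(W)(W-W')|\le(W-W')(G(W)-G(W')).
\end{equation}
Put $\phi=\ind_E$. From $\E[D_u\mid X]=\xi_u$ and the antisymmetry of $D_u$,
\[
\E[\phi Wf(W)]=\sum_u\E[\phi f(W)\,\Theta\cdot D_u]
=\frac12\sum_u\E\big[D_u\cdot(\phi\,\Theta f(W)-\phi'\Theta'f(W'))\big].
\]
We replace $\phi'\Theta'$ by $\phi\Theta$, and then insert $\ind_{\Ee_u}$. We
have $\phi'=\phi$ unless $u$ is one of the $2^j-1$ vertices of generation less
than $j$. By $|f|\le1$, \eqref{eq:lip}, \eqref{eq:Eu} and Lemma \ref{lem:tree},
the total error is $O(\kappa(2^j+\rho)/\sqrt m)$. With \eqref{eq:taylor}, this
gives
\begin{equation}\label{eq:I12}
\E[\phi Wf(W)]=I_1+I_2+O\Big(\frac{\kappa(2^j+\rho)}{\sqrt m}\Big),
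\end{equation}
where
\begin{align*}
I_1&=\frac12\sum_u\E\big[\ind_{\Ee_u}\,\phi\,\dot f(W)\,(\Theta\cdot D_u)(W-W')\big],\\
|I_2|&\le\frac\kappa2\sum_u
\E\Big[\ind_{\Ee_u}\frac{|D_u|}{\sqrt U}(W-W')(G(W)-G(W'))\Big].
\end{align*}

\emph{The term $I_1$.} We use Lemma \ref{lem:lin} with
$b_u=\kappa^{-1}\phi\dot f(W)\,\Theta\cdot D_u$. Put $\Sigma_u=\Pp(gg^t)(X_u)$.
Then $\E[D_u(D_u+M_u)^t\mid X]=\xi_u\xi_u^t+\Sigma_u+\xi_uM_u^t$. The sum of
these matrices is $2\Sigma+\sum_v\zeta_v$, where
\[
\zeta_v=\xi_v\xi_v^t-\Sigma_v+\Big(\sum_{u\prec v}\xi_u\Big)\xi_v^t .
\]
Since $\E[|\xi_v|^4\mid\Ff_v]\le w_v$ and $\sum_{u\prec v}|\xi_u|\le\tau_v$,
Lemma \ref{lem:mart} applies to $(\zeta_v)$. As $|\Theta|^2\le\kappa^2/U$, we get
\begin{equation}\label{eq:I1}
I_1=\E[\phi\,\dot f(W)\,\Theta^t\Sigma\Theta]+O(\kappa^2\rho/\sqrt m).
\end{equation}

\emph{The term $I_2$.} We exchange $X$ and $X^{(u)}$ in the part containing
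$G(W')$, and then use \eqref{eq:lip} and \eqref{eq:Eu}. This gives
\begin{align*}
|I_2|&\le\frac\kappa2\sum_u\E\Big[\ind_{\Ee_u}|D_u|
\Big(\frac1{\sqrt U}+\frac1{\sqrt{U'}}\Big)G(W)(W-W')\Big]\\
&\le\kappa\sum_u\E\Big[\ind_{\Ee_u}\frac{|D_u|}{\sqrt U}G(W)(W-W')\Big]
+C\kappa^2\sum_u\E[R_u].
\end{align*}
We apply Lemma \ref{lem:lin} with $b_u=|D_u|G(W)/(2\sqrt U)$, and Lemma
\ref{lem:rem}. Put $\eta_v=\E[\,|D_v|D_v\mid X]$. Since
$\sum_uc_uM_u=\sum_v\tau_v\xi_v$, we obtain
\[
|I_2|\le2\kappa^2\,\E\Big[\frac1U\Big|\sum_v(\eta_v+\tau_v\xi_v)\Big|\Big]
+\frac{C\kappa^2\rho}{\sqrt m}.
\]
The variable $\eta_v$ is a function of $X_v^\vt$. We have
$\E[\eta_v\mid\Oo_v]=0$ by antisymmetry, and
$\E[|\eta_v|^2\mid\Oo_v]\le4\E[|D_v|^2\mid\Oo_v]\le8w_v$. So Lemma
\ref{lem:mart} applies to $(\eta_v+\tau_v\xi_v)/3$, and
$|I_2|\le C\kappa^2\rho/\sqrt m$. Together with \eqref{eq:stein},
\eqref{eq:I12}, \eqref{eq:I1} and $|\dot f|\le1$, this proves the theorem. \qed

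\section{Proof of Theorem \ref{thm:main}}\label{sec:p2}

It is enough to prove \eqref{eq:mainE}. Constants now depend only on the
quantities listed in the statement. Let $p_h(y)$ and $h^{-2d}v_h(y)$ be the mean
and the variance of $Y_u$ given $X_u=y$. For $y\in I_h(x)$,
\begin{equation}\label{eq:pv}
\begin{aligned}
p_h(y)&=\int K_0(t_0)K_0(t_1)\,\Pp(y,x_0-ht_0,x_1-ht_1)\,dt_0dt_1,\\
v_h(y)&=\int K_0(t_0)^2K_0(t_1)^2\,\Pp(y,x_0-ht_0,x_1-ht_1)\,dt_0dt_1
-h^{2d}p_h(y)^2 .
\end{aligned}
\end{equation}
Let $\Pi$ be the polynomial given by Assumption \ref{hyp:P}(ii); note that
$\Pi(\bx)=p$. By Assumption \ref{hyp:K}, for $y\in I_h(x)$,
\begin{equation}\label{eq:local}
|p_h(y)-\Pi(y,x_0,x_1)|\le Ch^s,\qquad
\big|v_h(y)-p\|K_0\|_2^4\big|\le Ch^{s\wedge1}.
\end{equation}
When $B_n$ is invertible, we set $\sigma^2=p\|K_0\|_2^4h^{-2d}\sum_u\omega_u^2$,
which is positive by \eqref{eq:repro}.

\begin{lem}\label{lem:W}
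There is a random variable $W$, equal to
$\sigma^{-1}\sum_u\omega_u(Y_u-p_h(X_u))$ on $\Omega_n$, such that
\[
\Delta:=\sup_t|\P(W\le t,\,E)-\Phi(t)\P(E)|\le\P(E\setminus\Omega_n)
+C\Big(\frac{2^j+\ell_nh^d}{\sqrt m}+h^{s\wedge1}\Big).
\]
\end{lem}

\begin{proof}
We apply Theorem \ref{thm:sums} with $A=\A_n$, $\ell=\ell_n$,
$w=h^{2d}\ind_{I_h(x)}$ and
\[
\xi_u=c\,h^{2d}(J\psi)(t_u)\,(Y_u-p_h(X_u)),\qquad
z(X_u)=c\,h^{2d}\,(J\psi\psi^t,\,J^2\psi\psi^t)(t_u).
\]
Clearly $\Pp g=0$. The constant $c>0$ is chosen so small that $|g|\le1$,
$\Pp(|g|^2)\le w$ and $|z|\le w$.

We first bound $\beta$. For $y\in I_h(x)$ and a Borel set $D\subset I_h(x_0)$,
Assumption \ref{hyp:P}(i) gives
\[
\Pp(y,D\times I_h(x_1))\le\Lambda(2h)^d\,{\rm Leb}(D)
\le\Lambda^2(h/r)^d\,\Pp(y,D\times S).
\]
So the event $\{X_u^\vt\in I_h(x)\times I_h(x_0)\times I_h(x_1)\}$ has
probability at most $Ch^d$ given $(X_u,X_{u0})$. The same holds given
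$(X_u,X_{u1})$. Outside this event $|\xi_u|\le Ch^{2d}$. Hence we can take
$\beta=Ch^d$.

We now construct $\theta$. Let $\mathcal U$ be the open cone of the pairs of
matrices $(b,\gamma)$ such that $b$ is invertible and
$Q(b,\gamma):=(b^{-1}e)^t\gamma\,b^{-1}e>0$. The function
$\theta_0(b,\gamma)=b^{-1}e/\sqrt{Q(b,\gamma)}$ is smooth on $\mathcal U$, and
homogeneous of degree $-1/2$. Put $\Gamma_n=\sum_u(J^2\psi\psi^t)(t_u)$. Then
$\Xi=ch^{2d}(B_n,\Gamma_n)$, $U=m+L_n$, and $Q(B_n,\Gamma_n)=\sum_u\omega_u^2$
when $B_n$ is invertible. On $\Omega_n$ we have
\[
\frac\Xi U=\frac{cL_n}{m+L_n}\,(b,\gamma),\qquad\text{with}\quad
(b,\gamma)=\frac{(B_n,\Gamma_n)}{N_n}.
\]
Here the scalar factor lies in $[c/2,c]$, and
\[
|b|+|\gamma|\le C,\qquad|b^{-1}|\le\lambda,\qquad
Q(b,\gamma)=N_n\sum_u\omega_u^2\ge\Big(\sum_u\omega_u\Big)^2=1 .
\]
So, on $\Omega_n$, the point $\Xi/U$ lies in a fixed compact subset of
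$\mathcal U$. Let $\chi$ be a smooth function with values in $[0,1]$, equal to
$1$ on this subset and compactly supported in $\mathcal U$. We take
$\theta=(cp)^{-1/2}\|K_0\|_2^{-2}\chi\theta_0$, extended by $0$. Then
$\kappa\le C$.

Write $\chi_n=\chi(\Xi/U)$. If $\chi_n=0$, then $\Theta=0$. Otherwise $B_n$ is
invertible, and homogeneity gives $\Theta=\chi_nB_n^{-1}e/(ch^{2d}\sigma)$, so
that
\[
W=\frac{\chi_n}\sigma\sum_u\omega_u(Y_u-p_h(X_u)),\qquad
\Theta^t\Sigma\Theta=\chi_n^2\,
\frac{\sum_u\omega_u^2v_h(X_u)}{p\|K_0\|_2^4\sum_u\omega_u^2}.
\]
By \eqref{eq:local}, we always have
$|1-\Theta^t\Sigma\Theta|\le\ind_{\Omega_n^c}+Ch^{s\wedge1}$. Theorem
\ref{thm:sums} gives the result.
\end{proof}

It remains to compare $T_n$ with $W$. Put $\eta=\ep+m^{-1/2}$. We may assume that
$\eta$ is below a small constant, since \eqref{eq:mainE} is trivial otherwise. On
$\Omega_n$ we have $|\omega_u|\le C/N_n$, hence
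\begin{equation}\label{eq:sigma}
\sum_u|\omega_u|\le C\qquad\text{and}\qquad C^{-1}\le\sigma^2L_n\le C .
\end{equation}
The polynomial $\Pi(\cdot,x_0,x_1)$ has degree at most $k$. So \eqref{eq:repro}
and \eqref{eq:local} give $|\sum_u\omega_up_h(X_u)-p|\le Ch^s$. Thus, on
$\Omega_n$, the variable $T^0=(\hP-p)/\sigma$ satisfies
\[
|T^0-W|\le Ch^s\sqrt{L_n}\le C\ep,\qquad
|\hP/p-1|=\sigma|T^0|/p\le C\eta(1+|W|).
\]
On $\Omega_n\cap\{|W|\le\eta^{-1/4}\}$, the last quantity is at most $1/2$. On
this event we therefore have $T_n=T^0(p/\hP)^{1/2}$, and
\[
|T_n-W|\le C_1\eta(1+W^2)\le1 .
\]
Suppose moreover that $\ind_{\{T_n\le t\}}\ne\ind_{\{W\le t\}}$. Then
$|W-t|\le1$, so $1+W^2\le3(1+t^2)$, and $W$ lies in the interval $\mathcal I_t$
with centre $t$ and radius $\min(1,3C_1\eta(1+t^2))$. The standard Gaussian
measure of $\mathcal I_t$ is at most $C\eta$, uniformly in $t$. That of
$\{|y|>\eta^{-1/4}\}$ is at most $3\eta$. Therefore
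\begin{align*}
|\P(T_n\le t,\,E)-\P(W\le t,\,E)|
&\le\P(E\setminus\Omega_n)+\P(|W|>\eta^{-1/4},\,E)+\P(W\in\mathcal I_t,\,E)\\
&\le\P(E\setminus\Omega_n)+4\Delta+C\eta .
\end{align*}
The left-hand side of \eqref{eq:mainE} is thus at most
$\P(E\setminus\Omega_n)+5\Delta+C\eta$, and Lemma \ref{lem:W} concludes. \qed

\section{Proof of Theorem \ref{thm:iff}}\label{sec:p3}

Choose events $E_j\in\Hh_j$ such that $e_j=\E|\ind_E-\ind_{E_j}|\to0$.

\emph{Proof of (i).} Fix $j,m,\ep$ and $\lambda$, and apply \eqref{eq:mainE} to
$E_j$. This gives
\begin{multline*}
\limsup_n\sup_t|\P(T_n\le t,\,E)-\Phi(t)\P(E)|\\
\le C\Big(\frac{2^j+\sup_n\ell_nh_n^d}{\sqrt m}+\ep\Big)
+6\limsup_n\P(\lambda_n>\lambda,\,E)+7e_j .
\end{multline*}
Let $m\to\infty$ and $\ep\to0$, then $\lambda\to\infty$ and $j\to\infty$. We get
the convergence of $T_n$. In particular $\P_E(\hP\le0)\le\P_E(T_n=0)\to0$. By
\eqref{eq:sigma}, $(\hP-p)/\hP^{1/2}=\sigma T_n/\sqrt p$ tends to $0$ in
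$\P_E$-probability. Hence $\hP\to p$.

\emph{Proof of (ii).} Put $D=I_h(x_0)\times I_h(x_1)$ and
$q_h(y)=\ind_{I_h(x)}(y)\Pp(y,D)$. With $C_2=4^d\Lambda$, we have
$q_h\le C_2h^{2d}\ind_{I_h(x)}\le1/2$ for large $n$.

Let $X^*$ be generated like $X$, except that the daughters of a vertex
$u\in\A_n$ with $X^*_u\in I_h(x)$ are drawn from $\Pp(X_u^*,\cdot)$ conditioned
on $D^c$. Given $X^*$, mark the vertices $u\in\A_n$ independently, with
probabilities $q_h(X_u^*)$. Set $X_v=X_v^*$ if $v$ has no marked strict ancestor.
At each marked vertex $u$ with no marked strict ancestor, draw the daughters from
$\Pp(X_u,\cdot)$ conditioned on $D$, and continue below them with the kernel
$\Pp$, using new randomness. The mixture of the two conditional laws is
$\Pp(X_u,\cdot)$, so $X$ is a BMC with initial law $\nu$ and kernel $\Pp$.

Let $L_n^*$ and $E_j^*$ be defined from $X^*$. If no vertex is marked, then
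$X=X^*$ and $\hP=0$. Given $X^*$, this has probability at least
$\exp(-2C_2L_n^*)$. So, for $R>0$,
\[
\P(\hP=0,\,E_j)\ge e^{-4C_2R}\,\P(L_n^*\le2R,\,E_j^*).
\]
Given $X^*$, a vertex of $\A_n$ has a marked strict ancestor with probability at
most $C_2\ell_nh^{2d}$. Markov's inequality then gives
$\P(L_n<L_n^*/2)\le2C_2\ell_nh^{2d}\to0$. Also, $X$ and $X^*$ differ on $\T_j$
with probability at most $2^jC_2h^{2d}\to0$. Hence
\[
\P(\hP=0,\,E_j)\ge e^{-4C_2R}\,\P(L_n\le R,\,E_j)-o(1).
\]
Letting $n\to\infty$ and then $j\to\infty$, we obtain
\[
\limsup_n\P_E(\hP=0)\ge e^{-4C_2R}\limsup_n\P_E(L_n\le R).
\]
By assumption the right-hand side is positive for some $R$. Since $p>0$, and
since $T_n=0$ when $\hP=0$, both conclusions of (i) fail. \qed

\section{Proof of Theorem \ref{thm:erg}}\label{sec:p4}

For $\varphi$ bounded and integrable on $S$, put
$\varphi_h=h^{-d}\varphi((x-\cdot)/h)$. Since $\Qq$ has a bounded density,
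\begin{equation}\label{eq:phih}
\|\varphi_h\|_\infty+\|\Qq(\varphi_h^2)\|_\infty\le Ch^{-d},\qquad
\|\Qq\varphi_h\|_\infty\le C .
\end{equation}

\begin{lem}\label{lem:lln}
We have $|\A_n|^{-1}M_{\A_n}(\varphi_h)\to\mu(x)\int\varphi$ in probability.
\end{lem}

\begin{proof}
Let $\Delta_i(y)=\sup_{\|F\|_\infty\le1}|\Qq^iF(y)-\langle\mu,F\rangle|$. It is
bounded by $2$ and tends to $0$ pointwise. By \eqref{eq:var}, for $j\le n$,
\[
\sup_{\|F\|_\infty\le1}\E\big|2^{-n}M_{\G_n}(F)-\langle\mu,F\rangle\big|
\le2^{(1-j)/2}+\langle\nu,\Qq^j\Delta_{n-j}\rangle .
\]
Letting $n\to\infty$ and then $j\to\infty$, we see that the left-hand side tends
to $0$. By averaging over generations, the same holds for
$|\T_n|^{-1}M_{\T_n}(F)$. We apply this to $F=\Qq\varphi_h$. By \eqref{eq:step},
\eqref{eq:phih} and $2^nh^d\to\infty$,
\[
|\A_n|^{-1}M_{\A_n}(\varphi_h)-\langle\mu,\Qq\varphi_h\rangle\to0
\quad\text{in probability.}
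\]
Finally $\mu$ is invariant, and
$\langle\mu,\varphi_h\rangle\to\mu(x)\int\varphi$ by dominated convergence.
\end{proof}

The formulas \eqref{eq:pv} now hold for all $y$. The functions $p_h$ and $v_h$
are uniformly bounded, and $v_h(y)\to p\|K_0\|_2^4$ as $(y,h)\to(x,0)$. Since
$\Pp$ is bounded and $\deg\Pi<s$, the bounds
$|\Pp(\by)-\Pi(\by)|\le C|\by-\bx|^s$ and $|\Pp(\by)-p|\le C|\by-\bx|^{s\wedge1}$
hold on all of $S^3$. So, for all $y\in S$,
\begin{equation}\label{eq:global}
|p_h(y)-\Pi(y,x_0,x_1)|\le C(|y-x|+h)^s,\qquad
|p_h(y)-p|\le C(|y-x|+h)^{s\wedge1}.
\end{equation}

\begin{lem}\label{lem:clt}
The variable
$\mathcal M_n(\varphi)=(h^d/|\A_n|)^{1/2}\sum_{u\in\A_n}\varphi(t_u)(Y_u-p_h(X_u))$
converges in distribution to $\Nn(0,\|\varphi\|_2^2\|K_0\|_2^4\,p\,\mu(x))$.
\end{lem}

\begin{proof}
In the lexicographic order, it is a sum of martingale differences bounded by
$C(|\A_n|h^{3d})^{-1/2}\to0$. Its bracket is
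$(|\A_n|h^d)^{-1}\sum_u\varphi(t_u)^2v_h(X_u)$. Apply Lemma \ref{lem:lln} to
$\varphi^2\ind_{\{|t|\le R\}}$ and to $\varphi^2\ind_{\{|t|>R\}}$, and let
$R\to\infty$. This shows that the bracket converges in probability to the stated
variance. Lemma \ref{lem:HH} concludes.
\end{proof}

\emph{Proof of (1).} By Lemma \ref{lem:lln}, $B_n/(|\A_n|h^d)$ converges in
probability to the positive definite matrix $\mu(x)\int J\psi\psi^t$, and
$\sum_u|\omega_u|$ is bounded in probability. By \eqref{eq:repro} and
\eqref{eq:global}, $\sum_u\omega_up_h(X_u)-p=O_\P(h^s)$. Therefore, with
$\mathcal M_n$ acting coordinatewise,
\[
\sqrt{|\A_n|h^{3d}}\,(\hP-p)
=e^t\Big(\frac{B_n}{|\A_n|h^d}\Big)^{-1}\mathcal M_n(J\psi)+o_\P(1)
=\frac{\mathcal M_n(J^*)}{\mu(x)}+o_\P(1).
\]
Lemma \ref{lem:clt} gives the result.

\emph{Proof of (2).} Put $f_n=(K_0)_h\,(p_h-p)$. When the denominator below is
not zero,
\[
\sqrt{|\A_n|h^{3d}}\,(\hP-p)=
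\frac{\mathcal M_n(K_0)+(h^{3d}/|\A_n|)^{1/2}M_{\A_n}(f_n)}
{|\A_n|^{-1}M_{\A_n}((K_0)_h)} .
\]
The function $f_n$ obeys the bounds \eqref{eq:phih}. By \eqref{eq:step} and
Lemmas \ref{lem:lln} and \ref{lem:clt}, it is thus enough to show that
\begin{equation}\label{eq:bias}
(h^{3d}/|\A_n|)^{1/2}\,M_{\A_{n-1}}(\Qq f_n)\to0\quad\text{in probability.}
\end{equation}
By \eqref{eq:global}, $\|\Qq f_n\|_\infty\le Ch^{s\wedge1}$. Since
$2^nh^{3d+2s}\to0$, this settles case (a).

Now let $s>1$, and let $F$ be a bounded function which is $(s-1)$-regular at $x$.
The function $\Pp(\cdot,x_0,x_1)-p$ is bounded, $s$-regular at $x$, and
$O(|y-x|)$. Multiply the two expansions and drop the monomials in $y-x$ of degree
at least $s$. This gives a polynomial $R$ of degree $<s$, with $R(x)=0$, such
that
\[
|(\Pp(y,x_0,x_1)-p)F(y)-R(y)|\le C|y-x|^s
\]
near $x$, and then on all of $S$ by boundedness. With \eqref{eq:global}, we get
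$|(p_h-p)F-R|\le C(|\cdot-x|+h)^s$. Since $\int(K_0)_hR=R(x)=0$, it follows that
\begin{equation}\label{eq:fF}
\Big|\int f_nF\Big|\le Ch^s .
\end{equation}
Here $C$ depends on $F$ only through $\|F\|_\infty$ and its regularity constants.

In case (b), we take $F=\Qq(y,\cdot)$ and get $\|\Qq f_n\|_\infty\le Ch^s$. This
proves \eqref{eq:bias}.

In case (c), \eqref{eq:fF} gives $|\langle\mu,f_n\rangle|\le Ch^s$. So we may
replace $\Qq f_n$ in \eqref{eq:bias} by $F_n=\Qq f_n-\langle\mu,f_n\rangle$. We
have $|\Qq^iF_n|\le Ch\,\alpha^iV$. Thus \eqref{eq:var} with $j=0$ yields, for
$l\le n$,
\[
\E[M_{\G_l}(F_n)^2]\le Ch^2\,2^l\sum_{i\le n}(2\alpha^2)^i .
\]
By Minkowski's inequality, the second moment of
$(h^{3d}/|\A_n|)^{1/2}M_{\A_{n-1}}(F_n)$ is at most
$Ch^{3d+2}\sum_{i\le n}(2\alpha^2)^i$, which tends to $0$. \qed

\section{Appendix}\label{sec:app}

The first lemma is elementary. The bound on $\E[|M|^2/U^2]$ that we derived from
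it is a second moment analogue of \cite[Theorem 2]{DG}.

\begin{lem}\label{lem:A1}
Let $\zeta_1,\dots,\zeta_N$ be square integrable martingale differences in a
Euclidean space, and let $1\le\gamma_1\le\dots\le\gamma_N$ be predictable. Then
\[
\E\big[|\zeta_1+\dots+\zeta_N|^2/\gamma_N\big]\le\sum_{i=1}^N\E[|\zeta_i|^2/\gamma_i].
\]
\end{lem}

\begin{proof}
Put $Z_i=\zeta_1+\dots+\zeta_i$. Since $\gamma_i$ is predictable,
$\E[|Z_i|^2/\gamma_i]=\E[(|Z_{i-1}|^2+|\zeta_i|^2)/\gamma_i]$. Use
$\gamma_i\ge\gamma_{i-1}$ and induction.
\end{proof}

The next bounds are variants of the second moment formulas of \cite{Guyon,BD1}.

\begin{lem}
Let $f$ be bounded and measurable on $S$. For $0\le j\le n$,
\begin{equation}\label{eq:var}
\E\Big[\big(2^{-n}M_{\G_n}(f)-2^{-j}M_{\G_j}(\Qq^{n-j}f)\big)^2\Big]
\le\sum_{i=j+1}^n2^{1-i}\big\langle\nu,\Qq^i\big((\Qq^{n-i}f)^2\big)\big\rangle .
\end{equation}
For $n\ge1$,
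\begin{equation}\label{eq:step}
\big\|M_{\A_n}(f)-2M_{\A_{n-1}}(\Qq f)\big\|_{L^2(\P)}
\le\|f\|_\infty+2\big(|\A_{n-1}|\,\|\Qq(f^2)\|_\infty\big)^{1/2}.
\end{equation}
\end{lem}

\begin{proof}
For bounded $F$, put $d_u(F)=F(X_{u0})+F(X_{u1})-2\Qq F(X_u)$. Given $\Ff_u$,
this variable is centered, with variance at most $4\Qq(F^2)(X_u)$. In particular
such variables are orthogonal for distinct $u$. The difference in \eqref{eq:var}
equals $\sum_{i=j+1}^n2^{-i}\sum_{u\in\G_{i-1}}d_u(\Qq^{n-i}f)$. The difference
in \eqref{eq:step} equals $\sum_{u\in\A_{n-1}}d_u(f)$, plus $f(X_\emptyset)$ if
$\A_n=\T_n$.
\end{proof}

We finish with two classical results. They are, respectively,
\cite[Lemmas 2.2 and 2.3]{CGS}, and a special case of \cite[Corollary 3.1]{HH}
together with the remarks which follow it.

\begin{lem}\label{lem:stein}
For each $t\in\R$, there is an absolutely continuous function $f$ on $\R$ whose
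derivative is almost everywhere equal to
$\dot f(y):=yf(y)+\ind_{\{y\le t\}}-\Phi(t)$, such that $|f(y)|$, $|\dot f(y)|$
and $|yf(y)|$ are bounded by $1$, and $y\mapsto yf(y)$ is nondecreasing.
\end{lem}

\begin{lem}\label{lem:HH}
Consider a triangular array of real martingale differences, whose $n$-th row is
bounded by a constant tending to $0$. If the sum of the conditional variances in
the $n$-th row converges in probability to a constant $\sigma^2$, then the row
sums converge in distribution to $\Nn(0,\sigma^2)$.
\end{lem}

\end{document}
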